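# A short proof of asymptotic normality for regularly-varying estimators of local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Amsaleg et al. (2018) introduced a family of estimators of local intrinsic dimensionality (LID) based on regularly varying functions. Their Theorem 5 states that these estimators are asymptotically normal, under a monotonicity assumption and two rate conditions on a deterministic sequence of radii. We prove this theorem, with no added rate or smoothness condition, from one integral identity and one exact variance formula. No result on extremes, regular variation or empirical processes is used. We also examine their Theorem 4, which asserts that LID converges to −1/ξ, where ξ is the extreme value index of the lower tail. That statement is false as printed. We give a counterexample, and a short direct proof that the conclusion holds exactly when the limit of LID exists.

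**Keywords** Intrinsic dimension · Expansion dimension · Asymptotic normality · Extreme value theory · Von Mises condition

## 1 Introduction

The difficulty of similarity search near a query point depends on how quickly a ball centered there gains data as its radius grows. The expansion dimension (Karger and Ruhl 2002) and its generalization (Houle et al. 2012) measure this growth by comparing the counts in two balls. Local intrinsic dimensionality (Houle 2013) is the corresponding infinitesimal quantity for a continuous distribution of distances.

Several approaches to its estimation have been studied. Likelihood methods lead to the estimators of Hill (1975) and Levina and Bickel (2004), and Dutta et al. (2026) have recently analyzed the bias of the fixed-radius version. Di Noia et al. (2024) study the ratio of two counts under a locally homogeneous Poisson model. Amsaleg et al. (2018), henceforth *the source*, combine finitely many such ratios into their regularly-varying (RV) estimators.

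Two theorems are central to the source. Theorem 5 gives the limit law of the RV estimators. We regard it as the main theorem, since it concerns the family that the source introduces. The radii being compared have ratios tending to 1, so the fluctuations of interest vanish under the usual normalization of the tail empirical process (de Haan and Ferreira 2006, Chap. 5). Weak convergence of that process therefore does not give the result.

The journal article prints no proof of Theorem 5, and we know of none elsewhere. We have not examined the full texts of the related reports and theses (Amsaleg et al. 2014, 2015; Nett 2014; Chelly 2016). Our claim to simplicity thus rests on the brevity of the argument and its lack of prerequisites, and not on a line-by-line comparison.

Theorem 4 identifies the quantity being estimated. The source sketches a proof that invokes the theorem of Balkema and de Haan (1974) and Pickands (1975), and then differentiates an asymptotic equivalence. The differentiation is not valid. Convergence of LID to a finite positive limit is the condition of von Mises (1936), which is sufficient but not necessary for a Weibull limit law (see Falk and Marohn 1993).

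This paper provides:

- A complete elementary proof of Theorem 5 of the source. Each count is divided by its own mean before anything is expanded, after which one exact formula yields the whole covariance matrix.
- Two consequences of that proof. A local bound on the bias can replace monotonicity. Under such a bound, the outermost radius may also be a nearest-neighbor distance.
- A counterexample to Theorem 4 of the source, and a proof of its corrected form directly from the convergence of sample minima. The corrected statement is classical in substance (von Mises 1936; Gnedenko 1943), but the proof invokes neither result.

Section 2 records the identity on which both proofs rest. We treat Theorem 4 in Sect. 3 and the main theorem in Sect. 4; these two sections can be read independently. Section 5 concludes.

## 2 Continuous intrinsic dimension

Throughout, a *distance variable* is a non-negative, absolutely continuous random variable $\mathbf X$ whose distribution function satisfies $F(x)>0$ for all $x>0$.

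**Definition 1** (Houle 2013) The local intrinsic dimension of $\mathbf X$ at $x>0$ is

$$\mathrm{ID}(x)=\lim_{\epsilon\to0^+}\frac{\ln F((1+\epsilon)x)-\ln F(x)}{\ln(1+\epsilon)}.$$

By the chain rule, $\mathrm{ID}(x)=xF'(x)/F(x)$ wherever $F$ is differentiable, and hence almost everywhere. Limits and suprema of $\mathrm{ID}$ are taken over the points where it is defined.

The following identity underlies Houle's (2015) representation of $F$ in terms of LID.

**Lemma 1** *For $0<y<z$,*

$$\ln\frac{F(z)}{F(y)}=\int_y^z \mathrm{ID}(u)\,\frac{du}{u}.$$

*Thus $\ln[F(z)/F(y)]/\ln(z/y)$ is the mean of $\mathrm{ID}$ over $[y,z]$ with respect to $du/u$.*

*Proof* On $[y,z]$, the function $F$ is absolutely continuous and bounded away from zero. Hence $\ln F$ is absolutely continuous, with derivative $F'/F$ almost everywhere. □

## 3 Extreme value theory

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent copies of a distance variable with support $[0,\infty)$. Theorem 4 of the source assumes that the lower tail lies in an extreme value domain of attraction. That is, for some $\xi\in\mathbb R$ and some sequences $a_n>0$ and $b_n$,

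$$\Pr\Big[\max_{i\le n}(-\mathbf X_i)\le b_n+a_nt\Big]\to e^{-\Lambda(t)},\qquad \Lambda(t)=(1+\xi t)^{-1/\xi},\tag{1}$$

whenever $1+\xi t>0$. For $\xi=0$, one reads $\Lambda(t)=e^{-t}$. The asserted conclusion is that $\mathrm{ID}(w)\to-1/\xi$ as $w\to0$.

### 3.1 A counterexample

Let $F=1-e^{-H}$, where $H(0)=0$ and $H(x)=x+\frac14x^2\sin(1/x)$ for $x>0$. Since

$$H'(x)=1+\tfrac12x\sin(1/x)-\tfrac14\cos(1/x)\in\big[\tfrac14,\tfrac74\big],$$

this distribution is absolutely continuous with support $[0,\infty)$. Take $a_n=1/n$ and $b_n=-1/n$. For $t<1$, the probability in (1) equals $e^{-nH((1-t)/n)}$, which tends to $e^{-(1-t)}$. Thus (1) holds with $\xi=-1$. Nevertheless,

$$\mathrm{ID}(x)=\frac{xH'(x)}{e^{H(x)}-1}=1-\tfrac14\cos(1/x)+o(1)$$

has no limit as $x\to0$.

### 3.2 The corrected statement

Nonexistence of the limit is the only way in which the conclusion can fail. Moreover, the power-law approximation from which the source derives its estimators (its Eq. 1) remains valid even then.

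**Theorem 1** *Let $\mathbf X$ be a distance variable with support $[0,\infty)$ satisfying (1). Then $\xi\le0$. Put $\kappa=-1/\xi$, with $\kappa=\infty$ if $\xi=0$.*

*(a) We have $\liminf_{w\to0}\mathrm{ID}(w)\le\kappa\le\limsup_{w\to0}\mathrm{ID}(w)$. In particular, $\mathrm{ID}(w)\to\kappa$ if and only if $\mathrm{ID}(w)$ has a limit in $[0,\infty]$.*

*(b) If $\xi<0$ and $c\in(0,1)$, then $(x/w)^\kappa F(w)/F(x)\to1$ as $w\to0$, uniformly for $x\in[cw,w]$.*

The proof uses the ratio of quantile spacings behind the estimator of Pickands (1975). Summing such spacings along a geometric sequence is also a known device; compare de Haan and Ferreira (2006, Lemma 1.2.9).

*Proof* The probability in (1) is $(1-F(-b_n-a_nt))^n$. Taking logarithms gives

$$nF(-b_n-a_nt)\to\Lambda(t).\tag{2}$$

Fix $q\in(0,1)$, and define radii $r_\nu\downarrow0$ by $F(r_\nu)=q^\nu$. With $n=\lceil q^{-\nu}\rceil$, write $r_{\nu+i}=-b_n-a_nt_i$ for $i=0,1,2$. At $t=t_i$, the left side of (2) equals $nq^{\nu+i}$, which tends to $q^i$ as $\nu\to\infty$. That side is monotone in $t$, and $\Lambda$ is a continuous decreasing bijection onto $(0,\infty)$. Hence $t_i\to\Lambda^{-1}(q^i)=(q^{-i\xi}-1)/\xi$, read as $-i\ln q$ when $\xi=0$. Therefore

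$$\frac{r_{\nu+1}-r_{\nu+2}}{r_\nu-r_{\nu+1}}=\frac{t_2-t_1}{t_1-t_0}\to q^{-\xi}.$$

Since $r_\nu=\sum_{h\ge\nu}(r_h-r_{h+1})$, the quotient $r_{\nu+1}/r_\nu$ is a weighted average of these ratios over the indices $h\ge\nu$. It too tends to $q^{-\xi}$. As it is less than 1, we get $\xi\le0$.

By Lemma 1, the mean of $\mathrm{ID}$ over the cell $[r_{\nu+1},r_\nu]$ is

$$\frac{\ln(1/q)}{\ln(r_\nu/r_{\nu+1})}\to\kappa.\tag{3}$$

A mean lies between the infimum and the supremum, so (a) follows.

For (b), the logarithm of the expression in question is $\int_x^w(\mathrm{ID}(u)-\kappa)\,du/u$. By (3), the cells contained in $[x,w]$ contribute $o(1)\ln(1/c)$ in total, uniformly in $x$. At most two partial cells remain. On each, both $\int\mathrm{ID}(u)\,du/u$ and $\int\kappa\,du/u$ lie between $0$ and $\ln(1/q)+o(1)$. The whole integral is therefore at most $2\ln(1/q)+o(1)$ in absolute value. Since $q$ may be arbitrarily close to 1, this proves (b). □

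## 4 Estimation

### 4.1 Estimators based on regularly varying functions

Let $\mathbf X_1,\dots,\mathbf X_k$ be independent copies of $\mathbf X$, and let $\hat F(y)=\frac1k\sum_i\mathbb I[\mathbf X_i<y]$. Fix $\alpha,\tau\in\mathbb R^J$ with $\alpha^\top\tau\ne0$, as is needed for the limiting variance below to be defined.

**Definition 2** (Amsaleg et al. 2018) For positive sequences $x_k$ and $\delta_k\to0$, the RV estimator is

$$\widehat{\mathrm{ID}}=\frac{\sum_{j=1}^J\alpha_j\ln\big[\hat F((1+\tau_j\delta_k)x_k)/\hat F(x_k)\big]}{\sum_{j=1}^J\alpha_j\ln(1+\tau_j\delta_k)}.$$

It may be given any value when this expression is undefined.

Two points of notation need comment. First, $x_k$ is a deterministic radius. The source also uses this symbol for the largest observation, but that reading is incompatible with the hypothesis $x_k\to0$ for a fixed distribution. Second, we put $\tau_0=0$ and $\tau_{\max}=\max_{0\le j\le J}\tau_j$. This agrees with the source, whose normalization $\tau_1+\dots+\tau_J=1$ forces some $\tau_j$ to be positive. We do not need the normalization, and the $\tau_j$ may have either sign.

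For $1\le a,b\le J$, let

$$S_{a,b}=\min(|\tau_a|,|\tau_b|)\,\mathbb I[\tau_a\tau_b>0]=\tfrac12\big(|\tau_a|+|\tau_b|-|\tau_a-\tau_b|\big).$$

### 4.2 Asymptotic normality

**Theorem 2** (Amsaleg et al. 2018, Theorem 5) *Let $\mathbf X$ be a distance variable on $[0,w)$ with $F(x)=x^\kappa\ell(1/x)$, where $\ell$ is differentiable and slowly varying. Assume that $\varepsilon(t)=t\ell'(t)/\ell(t)$ is ultimately non-increasing. Let $x_k,\delta_k\to0$ be positive deterministic sequences such that*

$$m_k:=kF(x_k)\delta_k\to\infty\qquad\text{and}\qquad\sqrt{m_k}\;\varepsilon\!\left(\frac1{(1+\tau_{\max}\delta_k)x_k}\right)\to0.$$

*Then $\mathrm{ID}_{\mathbf X}:=\lim_{x\to0}\mathrm{ID}(x)$ exists and equals $\kappa$, and*

$$\sqrt{m_k}\,\big(\widehat{\mathrm{ID}}-\kappa\big)\ \xrightarrow{d}\ \mathcal N\!\left(0,\ \kappa\,\frac{\alpha^\top S\alpha}{(\alpha^\top\tau)^2}\right).\tag{4}$$

The proof works with the ratio $\hat F/F$, which is classically known to be a reverse martingale (Shorack and Wellner 1986). We need only the variance of its increments, which we compute directly. The characteristic-function step is the textbook proof of the central limit theorem.

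*Proof* We drop the index $k$ and take $k$ large. For $0\le j\le J$, put

$$y_j=(1+\tau_j\delta)x,\qquad p_j=F(y_j),\qquad Z_j=\frac{\hat F(y_j)}{p_j},\qquad W_j=\frac{\sqrt m}{\delta}\,(Z_j-Z_0).$$

*Bias.* Differentiating $\ln F$ gives $\mathrm{ID}(u)=\kappa-\varepsilon(1/u)$. The two rate conditions force $\varepsilon\to0$ along a sequence tending to infinity. Being ultimately non-increasing, $\varepsilon$ therefore decreases to $0$. Thus $\mathrm{ID}(u)\to\kappa$ as $u\to0$, and $\mathrm{ID}(u)=\kappa+o(m^{-1/2})$ uniformly for $0<u\le\max_jy_j$. By Lemma 1,

$$\ln(p_j/p_0)=\big(\kappa+o(m^{-1/2})\big)\ln(1+\tau_j\delta).\tag{5}$$

In particular, $p_0/p_j=1-\kappa\tau_j\delta+o(\delta)$.

*Fluctuation.* The variable $Z_j$ is the sample mean of $U_j=\mathbb I[\mathbf X<y_j]/p_j$. We have $\mathrm E[U_j]=1$ and $\mathrm E[U_aU_b]=1/\max(p_a,p_b)$, so that $\mathrm E[(U_a-U_b)^2]=|1/p_a-1/p_b|$. Since $m=kp_0\delta$,

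$$\mathrm E\big[(W_a-W_b)^2\big]=\frac1\delta\left|\frac{p_0}{p_a}-\frac{p_0}{p_b}\right|\to\kappa\,|\tau_a-\tau_b|\qquad(0\le a,b\le J).\tag{6}$$

As $W_0=0$ and $2W_aW_b=W_a^2+W_b^2-(W_a-W_b)^2$, it follows that $\mathrm E[W_aW_b]\to\kappa S_{a,b}$. The variance of $T=\sum_j\alpha_jW_j$ thus tends to $\sigma^2=\kappa\,\alpha^\top S\alpha$.

Now $T$ is a sum of $k$ independent copies of the centered variable $\eta=m^{-1/2}\sum_j\alpha_j\,p_0(U_j-U_0)$. Since $0\le p_0U_j\le p_0/p_j\to1$, we have the deterministic bound $|\eta|=O(m^{-1/2})$. Hence $\mathrm E|\eta|^3\le O(m^{-1/2})\,\mathrm E[\eta^2]=o(1/k)$, and for each real $s$,

$$\mathrm E\big[e^{isT}\big]=\Big(1-\frac{s^2\sigma^2}{2k}+o(1/k)\Big)^k\to e^{-s^2\sigma^2/2}.$$

Therefore $T\xrightarrow{d}\mathcal N(0,\sigma^2)$.

*Logarithms.* We have $Z_0\to1$ in probability, because $\mathrm E[Z_0]=1$ and $\mathrm{Var}[Z_0]\le1/(kp_0)=\delta/m\to0$. By (6), each $W_j$ is bounded in probability. So all the $Z_j$ are positive with probability tending to 1, and

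$$\frac{\sqrt m}{\delta}\ln\frac{Z_j}{Z_0}=\frac{\sqrt m}{\delta}\ln\Big(1+\frac{\delta}{\sqrt m}\,\frac{W_j}{Z_0}\Big)=W_j+o_P(1).$$

Substitute $\ln[\hat F(y_j)/\hat F(y_0)]=\ln(Z_j/Z_0)+\ln(p_j/p_0)$ into Definition 2, whose denominator is $\delta(\alpha^\top\tau+o(1))$. Using (5), we obtain

$$\sqrt m\,\big(\widehat{\mathrm{ID}}-\kappa\big)=\frac{T+o_P(1)}{\alpha^\top\tau+o(1)},$$

which gives (4). □

### 4.3 Weaker hypotheses and nearest-neighbor radii

The assumptions on $\ell$ and the condition $x_k\to0$ entered the proof of (4) only through (5). Any other bound that yields (5) will do.

**Corollary 1** *Let the distribution of the distance variable be allowed to depend on $k$. Let $\kappa\ge0$ be a constant, and let $x_k,\delta_k>0$ be deterministic, with $\delta_k\to0$ and $m_k\to\infty$. Let $I_k$ be the open interval between the smallest and largest of the radii $(1+\tau_j\delta_k)x_k$, $0\le j\le J$. If*

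$$\sqrt{m_k}\,\sup_{u\in I_k}|\mathrm{ID}(u)-\kappa|\to0,$$

*then (4) holds.*

*Proof* Lemma 1 gives (5), and the rest of the proof of Theorem 2 is unchanged. □

Because the distribution may vary with $k$, we can condition on a neighbor distance, as is customary for likelihood estimators (Levina and Bickel 2004).

**Corollary 2** *Draw $n_k>k$ independent copies of a distance variable, and let $R_k$ be the $(k+1)$-th smallest. Suppose that $\tau_1,\dots,\tau_J<0$, that the deterministic sequence $\delta_k\to0$ satisfies $k\delta_k\to\infty$, and that for some constant $\kappa\ge0$,*

$$\sqrt{k\delta_k}\,\sup_{0<u<R_k}|\mathrm{ID}(u)-\kappa|\to0\quad\text{in probability}.$$

*Then the estimator computed from this sample with $x_k=R_k$ satisfies (4) with $m_k=k\delta_k$.*

*Proof* The estimator depends only on $R_k$ and the $k$ smaller observations. Given $R_k$, these form (in random order) an independent sample from the distribution function $F/F(R_k)$ on $[0,R_k]$. This function equals 1 at $R_k$, and has the same LID as $F$ on $(0,R_k)$.

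Every subsequence has a further subsequence along which the displayed condition holds almost surely. Along it, Corollary 1 gives almost sure convergence of the conditional characteristic functions to that of the normal law in (4). Bounded convergence removes the conditioning. Since the limit does not depend on the subsequence, the whole sequence converges. □

## 5 Conclusion

Under the hypotheses of Theorem 2, the limit law of the RV estimators follows from two exact statements. Lemma 1 expresses a log-ratio of probabilities as an average of LID, which controls the bias. The equality in (6) gives the variance of the increments of $\hat F/F$, which determines the covariance.

Lemma 1 also marks the extent of the connection with extreme value theory. A Weibull limit law for the minima fixes the limiting average of LID over shells of fixed radius ratio, but allows LID itself to oscillate. The RV estimators use shells whose radius ratio tends to 1, which explains why their analysis calls for an assumption such as the monotonicity in Theorem 2 or the local bound in Corollary 1.

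## References

- Amsaleg L, Chelly O, Furon T, Girard S, Houle ME, Nett M (2014) Estimating continuous intrinsic dimensionality. Tech. Rep. NII-2014-001E, National Institute of Informatics
- Amsaleg L, Chelly O, Furon T, Girard S, Houle ME, Kawarabayashi K, Nett M (2015) Estimating local intrinsic dimensionality. In: ACM SIGKDD international conference on knowledge discovery and data mining, pp 29–38
- Amsaleg L, Chelly O, Furon T, Girard S, Houle ME, Kawarabayashi K, Nett M (2018) Extreme-value-theoretic estimation of local intrinsic dimensionality. *Data Min Knowl Discov* 32(6):1768–1805
- Balkema AA, de Haan L (1974) Residual life time at great age. *Ann Probab* 2(5):792–804
- Chelly O (2016) Intrinsic dimensionality: from estimation to applications. Ph.D. thesis, SOKENDAI
- de Haan L, Ferreira A (2006) *Extreme value theory: an introduction*. Springer, New York
- Di Noia A, Macocco I, Glielmo A, Laio A, Mira A (2024) Scale adaptive and robust intrinsic dimension estimation via optimal neighbourhood identification. arXiv:2405.15132
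- Dutta A, Dey R, Sargsyan D, Cabrera J (2026) Bias-corrected maximum-likelihood estimation of intrinsic dimension. arXiv:2612.38040
- Falk M, Marohn F (1993) Von Mises conditions revisited. *Ann Probab* 21(3):1310–1328
- Gnedenko B (1943) Sur la distribution limite du terme maximum d'une série aléatoire. *Ann Math* 44(3):423–453
- Hill BM (1975) A simple general approach to inference about the tail of a distribution. *Ann Stat* 3(5):1163–1174
- Houle ME (2013) Dimensionality, discriminability, density & distance distributions. In: IEEE international conference on data mining workshops, pp 468–473
- Houle ME (2015) Inlierness, outlierness, hubness and discriminability: an extreme-value-theoretic foundation. Tech. Rep. NII-2015-002E, National Institute of Informatics
- Houle ME, Kashima H, Nett M (2012) Generalized expansion dimension. In: IEEE international conference on data mining workshops, pp 587–594
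- Karger DR, Ruhl M (2002) Finding nearest neighbors in growth-restricted metrics. In: ACM symposium on theory of computing, pp 741–750
- Levina E, Bickel PJ (2004) Maximum likelihood estimation of intrinsic dimension. In: Neural information processing systems, pp 777–784
- Nett M (2014) Intrinsic dimensional design and analysis of similarity search. Ph.D. thesis, University of Tokyo
- Pickands J III (1975) Statistical inference using extreme order statistics. *Ann Stat* 3(1):119–131
- Shorack GR, Wellner JA (1986) *Empirical processes with applications to statistics*. Wiley, New York
- von Mises R (1936) La distribution de la plus grande de n valeurs. *Rev Math Union Interbalcanique* 1:141–160
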